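# A Square-Root Barrier for the Penalized Score Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized score test of Voorman, Shojaie and Witten correlates one feature with the residuals of a lasso regression on the others. Under the global null with Gaussian errors, its conservative version is valid for every design and tuning parameter. We determine how far this guarantee extends to i.i.d. symmetric errors with variance $\sigma^2$ and finite fourth moment $\mu_4$. Let $H$ be the sum of the squared leverages. If the largest leverage tends to zero, adding $\frac12\sqrt z\,(\mu_4H)^{1/4}$ to the critical value $z\sigma$ gives an asymptotically valid test of the global null. For $\pm1$ errors, the constant $\frac12$ cannot be lowered. For every such error law on a lattice, including a rounded Gaussian, the uncorrected test is uniformly asymptotically valid if and only if $H\to0$. For designs with comparable leverages the limit is therefore rank $o(\sqrt n)$, whereas the classical and ridge score tests allow rank $o(n)$. The extremal designs have many nearly collinear features and a small tuning parameter. A second construction allows any prescribed tuning parameter and needs only $d\gg\sqrt{n\log n}$ features, at the cost of two large nuisance coefficients. There the null statistic diverges under lattice errors, although the test is asymptotically conservative under Gaussian errors.

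***Keywords:*** isoperimetry, lasso, lattice errors, leverage, score test, type-I error

## 1 Introduction

Consider an outcome $y\in\mathbb R^n$, a feature of interest $x\in\mathbb R^n$, and a matrix $Z\in\mathbb R^{n\times(d-1)}$ of other features, related by

$$y=\alpha x+Z\beta+\epsilon. \tag{1}$$

The design is fixed and the errors are i.i.d. with variance $\sigma^2$. Voorman, Shojaie and Witten (2014), henceforth VSW, assess $x$ using

$$T_\lambda=\frac{x^T(y-Z\hat b)}{\sqrt n},\qquad \hat b\in\arg\min_b\Big\{\frac{\|y-Zb\|^2}{2n}+\lambda J(b)\Big\}. \tag{2}$$

For the lasso, $J(b)=\|b\|_1$, they prove that $T_\lambda$ is asymptotically normal under a penalized null hypothesis. Their result allows sub-Gaussian errors. It takes $\lambda$ fixed, and uses six conditions, (A1)–(A6), under which the selected features are deterministic with high probability. The later theory of Zhao, Witten and Shojaie (2021) also rests on a deterministic selected set.

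VSW also propose a *conservative* test, which compares $T_\lambda$ with $N(0,\sigma^2)$. This reference distribution does not involve the selected set. In their two-feature Gaussian example, it remains conservative when selection is unstable. One might therefore hope to justify it without stable selection. This would matter most for small $\lambda$, which VSW recommend for reducing bias.

There are two reasons for such a hope. First, convex penalized fits are Lipschitz functions of $y$, and so concentrate under Gaussian errors (Bellec and Tsybakov, 2017; van de Geer and Wainwright, 2017). Second, least squares statistics behave as if the errors were Gaussian once the largest leverage tends to zero (Huber, 1973).

However, $T_\lambda$ is neither linear nor convex in $y$. Dimension-free concentration for all Lipschitz functions requires a Poincaré inequality (Gozlan, Roberto and Samson, 2015), and a classical example on the discrete cube fluctuates at order $n^{1/4}$ (Ledoux and Talagrand, 1991). That example reads each error separately, so it does not tell us what happens at small leverage.

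Closer to our setting are the Wasserstein central limit theorems of Zhai (2018) and Bonis (2020). Their error is typically of order $d/\sqrt n$, up to a logarithm in Zhai's case, and Zhai shows that lattices make this order necessary. But a large Wasserstein distance need not affect the level of a test. Under the global null with symmetric errors, $T_\lambda$ is exactly centered. It can fail only by being too dispersed, and the lasso itself must produce the dispersion. The distributional theory for lasso statistics under random designs (Celentano, Montanari and Wei, 2023; Han and Shen, 2023) does not cover arbitrary fixed designs.

As an illustration, take a one-way layout with growing groups, one additional covariate, and errors equal to $\pm1$. In Section 3.2 we give such a design in which all leverages and all pairwise correlations tend to zero. No feature is associated with the outcome, yet the conservative 5% test rejects with limiting probability about 35%.

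We show that the relevant quantity is the sum of the squared leverages. Section 2 gives a corrected critical value in terms of this sum. Section 3 shows that a correction is needed, for lattice errors, whenever the sum does not vanish, and that the constant in ours is optimal. Section 3.1 treats a prescribed $\lambda$, and Section 4 discusses limitations. Proofs are collected in the Appendix.

## 2 The conservative test

All features are centered and have squared norm $n$, so centering $y$ does not change $T_\lambda$. The error law does not depend on $n$. It has mean zero, known variance $\sigma^2>0$, and $\mu_4=E\epsilon_1^4<\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

The hypothesis of VSW is $H_{0,\lambda}:a_\lambda=0$, where

$$(a_\lambda,b_\lambda)=\arg\min_{a,b}\Big\{\frac{E\|y-ax-Zb\|^2}{2n}+\lambda J(b)\Big\}.$$

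For the lasso and ridge, it holds for every $\lambda>0$ under the *global null* $\alpha=0$, $\beta=0$. For $z>0$, the conservative test of nominal level $2\bar\Phi(z)$ rejects when $|T_\lambda|>z\sigma$. The other variance estimate of VSW is at most $\sigma^2$, so our lower bounds on type-I error apply to it as well.

Let $P$ be the projection onto the columns of $[x,Z]$, and put

$$h_i=P_{ii},\qquad h_{\max}=\max_i h_i,\qquad H=\sum_{i=1}^n h_i^2 .$$

A design of rank $m$ with equal leverages has $h_{\max}=m/n$ and $H=m^2/n$.

Two standard facts serve as benchmarks under the global null.

- For the lasso, $T_\lambda$ is an odd 1-Lipschitz function of $\epsilon$. With Gaussian errors, the isoperimetric inequality gives $\Pr(|T_\lambda|>z\sigma)\le2\bar\Phi(z)$ for every design.
- For least squares or ridge, $T_\lambda=c^T\epsilon$ with $\|c\|\le1$ and $\|c\|_\infty\le h_{\max}^{1/2}$. By Lindeberg's theorem, the same bound holds asymptotically for any error law if $h_{\max}\to0$.

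### 2.1 What does leverage control?

Here $J$ may be any finite convex penalty for which the minimum in (2) is always attained.

**Proposition 1.**

*(a) For every design, $\lambda$, $\alpha$ and $\beta$,*

$$\operatorname{sd}(T_\lambda)\le\sigma+(\mu_4H)^{1/4}.$$

*(b) Suppose that $J$ is even, the errors are symmetric, and the global null holds. For any sequence of designs with $h_{\max}\to0$, any sequence of tuning parameters, and any $z>0$,*

$$\limsup_{n\to\infty}\Pr\Big\{|T_\lambda|>z\sigma+\tfrac12\sqrt z\,(\mu_4H)^{1/4}\Big\}\le2\bar\Phi(z). \tag{3}$$

Neither part restricts the number of features, the eigenvalues of the design, or the stability of the selected set. In (3), $H$ may diverge.

## 3 Lower bounds for the lasso

From now on $J(b)=\|b\|_1$. We use the following condition.

**(L)** The errors are symmetric, and $\epsilon_1+\epsilon_2\in2\ell\,\mathbb Z$ almost surely for some $\ell>0$.

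Errors equal to $\pm1$ satisfy (L) with $\ell=\sigma=\mu_4=1$. A centered Gaussian variable rounded to any fixed number of decimal places also satisfies (L). In the next three results, $n$ tends to infinity through multiples of 8.

**Proposition 2.** *Assume (L) and the global null, and fix $z>0$. Let $m=m_n$ satisfy $m\log m=o(n)$. In each case below there are tuning parameters and designs with entries bounded by 2,*

$$\text{rank}\le m+2,\qquad h_{\max}\sim m/n,\qquad H\sim m^2/n,\qquad \log d=o(n),$$

*for which the stated bound holds.*

*(a) If $m^2/n\to H_\infty\in(0,\infty)$ and $z\sigma/(\ell\sqrt{H_\infty})$ is not an integer, then*

$$\liminf_{n\to\infty}\Pr(|T_\lambda|>z\sigma)>2\bar\Phi(z).$$

*(b) If $m^2/n\to\infty$, then*

$$\liminf_{n\to\infty}\Pr\Big\{|T_\lambda|>\tfrac12\sqrt{z\sigma\ell}\;H^{1/4}\Big\}\ge2\bar\Phi(z). \tag{4}$$

For $\pm1$ errors, (3) and (4) agree to first order. In the range of part (b), the worst-case critical value at level $2\bar\Phi(z)$ is therefore

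$$\{1+o(1)\}\,\tfrac12\sqrt z\,H^{1/4}.$$

Since $z$ in (4) can be arbitrarily small, any fixed critical value has worst-case type-I error tending to one in this range.

**Corollary 3.** *Assume (L) and the global null. Fix $z>0$ and a positive sequence $H_n$. Then*

$$\limsup_{n\to\infty}\ \sup_{\lambda>0}\ \sup_{(x,Z):\,H\le H_n}\Pr(|T_\lambda|>z\sigma)\le2\bar\Phi(z)$$

*if and only if $H_n\to0$.*

Indeed, if $H_n\to0$ then $h_{\max}\to0$. Apply (3) with $z'<z$ and let $z'\uparrow z$. Otherwise $H_n$ is bounded away from zero along a subsequence, and Proposition 2(a) applies with a suitably small $H_\infty$. The same argument shows that, among designs of rank at most $m$ with $h_{\max}\le2m/n$, the test is uniformly asymptotically valid exactly when $m=o(\sqrt n)$.

If the errors are also sub-Gaussian, the designs of Proposition 2 satisfy (A1)–(A6), with an empty population active set. There is no conflict with Proposition 3 of VSW, because our $\lambda$ tends to zero.

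### 3.1 A prescribed tuning parameter

The designs above have low rank but very many columns. The next result needs few features and holds at any $\lambda$, including a fixed one.

**Proposition 4.** *Assume (L). Let $\lambda_n>0$ be arbitrary, let $d_n\le n$, and let $\rho_n\to\infty$ satisfy*

$$\rho_n^4=o\Big(\frac{d_n^2}{n\log n}\Big).$$

*There are designs with at most $d_n$ features, entries bounded by 2 and $h_{\max}\le d_n/n$, and vectors $\beta$ with two non-zero entries, such that $\alpha=a_\lambda=0$ at $\lambda=\lambda_n$ and*

$$T_\lambda/\rho_n\to_d N(0,\sigma^2).$$

*With the same designs and coefficients but $N(0,\sigma^2)$ errors, $\limsup\Pr(|T_\lambda|>z\sigma)\le2\bar\Phi(z)$ for every $z>0$.*

Such designs have $H\le d_n^2/n$. By Proposition 1(a), $T_\lambda$ has bounded variance if $d_n=O(\sqrt n)$. Thus the number of features needed in Proposition 4 is optimal up to a factor $\sqrt{\log n}$.

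The two non-zero coefficients are large and depend on $n$. With sub-Gaussian errors, the example satisfies (A1), (A2) and (A4)–(A6). Condition (A3) asks that the population subgradient on the inactive features be at most $1-\delta$ in absolute value. This holds for each $n$, but with $\delta\to0$. Hence a uniform margin cannot be replaced by strict inequality, even for the conservative test.

There is also a consequence for variable selection. By Proposition 1 of VSW, the lasso on all features selects $x$ when $|T_\lambda|>\sqrt n\lambda$, and omits it when $|T_\lambda|<\sqrt n\lambda$. Take $d_n=\lfloor n^{0.6}\rfloor$, $\rho_n=n^{0.04}$ and $\lambda=C\sigma\sqrt{\log(d_n)/n}$, for any constant $C>0$. The lasso then selects the null feature with probability tending to one under $\pm1$ errors, and to zero under Gaussian errors.

### 3.2 A one-way layout

We now give the example from the Introduction, for which $T_\lambda$ has a closed form. Assume the global null and $\pm1$ errors. Form $2m$ groups of odd size $k\to\infty$, with $m$ even and $m/k^2\to\infty$. Use the normalized group indicators as coordinates, so that the data are normalized group sums $(W',W'')\in\mathbb R^m\times\mathbb R^m$.

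Let $s\in\{\pm1\}^m$ have sum zero, and choose $m^{-1/4}\ll\gamma\ll k^{-1/2}$. Before scaling, $x=(0,s)$, and $Z$ consists of $(s,\gamma s)$ and the centered indicators of the first $m$ groups. Set

$$t=\frac1{2\sqrt k},\qquad \sqrt n\lambda=\frac t{\sqrt{1-1/(2m)}},\qquad \kappa^2=\frac{1+\gamma^2}{1-1/(2m)}.$$

Write $N_1=s^T\operatorname{sign}(W')/\sqrt m$ and $N_2=s^TW''/\sqrt m$, and let $S_\kappa$ denote soft-thresholding at $\kappa$. Consider the candidate residual

$$r=\big(t\operatorname{sign}W',\ W''-c\mathbf 1-\gamma bs\big),\qquad b=\frac{t\,S_\kappa(N_1+\gamma N_2/t)}{\gamma^2\sqrt m},$$

where $c$ makes $r$ sum to zero. The choice of $b$ is the Karush–Kuhn–Tucker condition for the feature $(s,\gamma s)$. The coefficient of the $j$th indicator is $W_j'-t\operatorname{sign}W_j'-c-bs_j$. Since $k$ is odd, $|W_j'|\ge2t$, so this coefficient has the required sign whenever $|b|+|c|<t$.

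Both $b$ and $c$ are $o_p(t)$. With probability tending to one, $r$ is therefore the lasso residual of the centered data, and

$$T_\lambda=N_2-\frac t\gamma\,S_\kappa(N_1+\gamma N_2/t).$$

Here $t/\gamma\to\infty$, $\kappa\to1$, and $N_1,N_2$ are independent and asymptotically standard normal. The type-I error converges to

$$2\bar\Phi(1)+\{1-2\bar\Phi(1)\}\,2\bar\Phi(z).$$

This is about $0.351$ at nominal level $0.05$, and exceeds $0.317$ at every level. The example needs $d\gg n^{2/3}$, because it uses only the gap at zero in the distribution of each group sum. The constructions in the Appendix use all the gaps.

## 4 Discussion

For the classical and ridge score tests, a small maximum leverage makes the error law asymptotically irrelevant. For the lasso with lattice errors, a guarantee that is uniform over designs requires the sum of the squared leverages to vanish. The failure is one of dispersion: in Proposition 2 the statistic is exactly symmetric about zero.

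These are worst-case statements, and we do not claim that the test fails on typical random designs. The level guarantee (3) concerns the global null. For other means, Proposition 1(a) bounds the spread of $T_\lambda$ but not its bias. We have not determined the exact worst-case critical value when $H$ has a finite positive limit, nor whether the logarithm in Proposition 4 is needed.

## Appendix: Technical Proofs

Lemmas A.1–A.3 lead to the upper bounds. Lemma A.4 turns convex sets into lasso designs, and is used for the lower bounds.

**Lemma A.1.** *For every $L>0$ there is a function $F$ on the range of $P$ such that $\|\nabla F\|\le1$, $\nabla F$ is $L$-Lipschitz, and $|T_\lambda(y)-F(Py)|\le1/(8L)$ for all $y$.*

*Proof.* Let $R(y)=y-Z\hat b(y)$. Monotonicity of $\partial J$ gives

$$\langle R(y)-R(y'),\,Z\hat b(y)-Z\hat b(y')\rangle\ge0,$$

so $y\mapsto2R(y)-y$ is 1-Lipschitz. Also $T_\lambda(y)=T_\lambda(Py)$. On the range of $P$ we can thus write $T_\lambda(y)=\{x^Ty/\sqrt n+G(y)\}/2$, with $G$ 1-Lipschitz.

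We smooth $G$ by the method of Lasry and Lions (1986). With $t=1/(2L)$, put

$$G_1(w)=\inf_v\Big\{G(v)+\frac{\|w-v\|^2}{4t}\Big\},\qquad G_2(y)=\sup_w\Big\{G_1(w)-\frac{\|y-w\|^2}{2t}\Big\}.$$

Both functions are 1-Lipschitz, and $G-t\le G_1\le G_2\le G$. The function $G_2(y)+\|y\|^2/(2t)$ is convex. Moreover,

$$G_2(y)-\frac{\|y\|^2}{2t}=\sup_w\Big\{G_1(w)-\frac{\|w\|^2}{4t}-\frac{\|2y-w\|^2}{4t}\Big\}$$

is concave, since the expression in braces is jointly concave. Hence $G_2$ has a $(1/t)$-Lipschitz gradient. Take $F(y)=\{x^Ty/\sqrt n+G_2(y)+t/2\}/2$. ∎

For $s$ uniform on $\{\pm1\}^n$, let $s^i$ be $s$ with coordinate $i$ reversed, and put $D_if(s)=\{f(s)-f(s^i)\}/2$. Let $I=\Phi'\circ\Phi^{-1}$. Bobkov (1997) proved that every $\phi:\{\pm1\}^n\to[0,1]$ satisfies

$$I(E\phi)\le E\sqrt{I(\phi)^2+\|D\phi\|^2}. \tag{5}$$

The next lemma allows the bound on an increment to be shared between the two ends of an edge. This is what yields the optimal constant in (3).

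**Lemma A.2.** *Let $f=f_n:\{\pm1\}^n\to\mathbb R$ satisfy $\max_{i,s}|D_if(s)|\to0$. Suppose that, for some non-negative functions $v_i$,*

$$|D_if(s)|\le\frac{v_i(s)+v_i(s^i)}2,\qquad \max_s\sum_iv_i(s)^2\le1+o(1).$$

*Then $\limsup\min\{\Pr(f\le-z),\Pr(f\ge z)\}\le\bar\Phi(z)$ for every $z>0$.*

*Proof.* Suppose that both probabilities are at least $p>0$ along a subsequence. Truncating $f$ to $[-z,z]$ preserves the hypotheses. Pass to a further subsequence on which $f\to_dV$. The distribution function $R$ of $V$ satisfies $p\le R\le1-p$ on $(-z,z)$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, and put $g=|\psi'(f)|$. Uniformly in $s$ and $i$, we have $g(s^i)=g(s)+o(1)$ and $\|D\psi(f)\|\le\{g+o(1)\}\|Df\|$. Convexity of the square and the substitution $s\mapsto s^i$ give

$$E\big[g\|Df\|^2\big]\le\sum_iE\Big[\frac{g(s)+g(s^i)}2\,v_i(s)^2\Big]\le Eg+o(1).$$

Likewise $E\|Df\|^2\le1+o(1)$. By Cauchy–Schwarz, $E\|D\psi(f)\|\le Eg+o(1)$. Applying (5) to $\psi(f)$ and taking limits,

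$$I(E\psi(V))\le E\,I(\psi(V))+E|\psi'(V)|.$$

Let $R$ be differentiable at $t\in(-z,z)$. Choose $\psi$ decreasing from 1 to 0 on $[t,t+\delta]$, with $|\psi'|\le1+1/\delta$, and let $\delta\to0$. We obtain $I(R(t))\le R'(t)$. The monotone function $\Phi^{-1}\circ R$ therefore has derivative at least one almost everywhere on $(-z,z)$. It follows that $2z\le\Phi^{-1}(1-p)-\Phi^{-1}(p)$, that is, $p\le\bar\Phi(z)$. ∎

**Lemma A.3.** *Let $A=P\operatorname{diag}(|\epsilon_i|)$ have columns $A_i$, and suppose $h_{\max}\to0$. Then*

$$\|A\|\le\sigma+o_p(1+H^{1/4}),\qquad \max_i\|A_i\|=o_p(1+H^{1/4}),$$

$$H^{-1/4}\Big(\sum_i\|A_i\|^4\Big)^{1/2}=\mu_4^{1/2}H^{1/4}+o_p(1+H^{1/4}).$$

*Proof.* Let $D'$ and $D''$ be diagonal, with entries the centered versions of $\epsilon_i^21\{|\epsilon_i|\le M\}$ and $\epsilon_i^21\{|\epsilon_i|>M\}$. Then $AA^T=\sigma^2P+PD'P+PD''P$.

Only paired indices contribute to the expected fourth trace. Since $P_{ij}^2\le h_ih_j$ and $\sum_jP_{ij}^2=h_i$,

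$$E\operatorname{tr}(PD'P)^4\le3M^8\sum_{i,j}h_ih_jP_{ij}^2\le3M^8h_{\max}H .$$

Also $E\operatorname{tr}(PD''P)^2\le H\,E[\epsilon_1^41\{|\epsilon_1|>M\}]$. Letting $n\to\infty$ and then $M\to\infty$ proves the first claim. The second follows in the same way from

$$\max_i\|A_i\|^4\le M^4h_{\max}^2+\sum_ih_i^2\epsilon_i^41\{|\epsilon_i|>M\}.$$

For the third, pass to subsequences on which either $H\to0$ or $H$ is bounded away from zero. In the first case the left side is $O_p(H^{1/4})=o_p(1)$. In the second, the weights $h_i^2/H$ vanish uniformly, so the weighted law of large numbers gives $\sum_ih_i^2\epsilon_i^4/H\to_p\mu_4$. ∎

**Proof of Proposition 1.** Put $B=(\mu_4H)^{1/4}$, and take $F$ from Lemma A.1.

(a) Let $f(\epsilon)=F(Py)$, and let $\epsilon^{(i)}$ be $\epsilon$ with coordinate $i$ set to zero. We have $\|\nabla f\|\le1$, and $\partial_if$ is $Lh_i$-Lipschitz in $\epsilon_i$. The Efron–Stein inequality gives $\operatorname{var}f\le\sum_iE\{f(\epsilon)-f(\epsilon^{(i)})\}^2$. By Taylor's formula and two applications of Minkowski's inequality,

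$$\operatorname{sd}(f)\le\sigma\Big\{\sum_iE\,\partial_if(\epsilon^{(i)})^2\Big\}^{1/2}+\frac{LB^2}2\le\sigma\big(1+L\sigma\sqrt H\big)+\frac{LB^2}2 .$$

Since $\sigma^2\sqrt H\le B^2$, we get $\operatorname{sd}(T_\lambda)\le\sigma+3LB^2/2+1/(8L)$. Choose $L=1/(2B)$.

(b) Choose $L=1/(2\sqrt zB)$ and put $\omega=\sigma+LB^2/2$. Then $\omega\asymp1+H^{1/4}$, and the critical value in (3) equals $c_n=z\omega+1/(8L)$.

Condition on the magnitudes $|\epsilon_i|$. Then $P\epsilon=As$, with $s$ uniform on the cube. Put $f(s)=F(As)/\omega$. If $\phi'$ is $\Lambda$-Lipschitz on $[-1,1]$, then

$$\Big|\frac{\phi(1)-\phi(-1)}2-\frac{\phi'(1)+\phi'(-1)}2\Big|=\frac12\Big|\int_{-1}^1u\,\phi''(u)\,du\Big|\le\frac\Lambda2 .$$

Applying this along an edge gives $|D_if(s)|\le\{v_i(s)+v_i(s^i)\}/2$, where

$$v_i(s)=\frac{|A_i^T\nabla F(As)|+L\|A_i\|^2/2}{\omega}.$$

By Lemma A.3, uniformly in $s$,

$$\|v(s)\|\le\frac{\|A\|+\frac L2\big(\sum_i\|A_i\|^4\big)^{1/2}}{\omega}\le1+o_p(1),\qquad \max_i|D_if(s)|\le\frac{\max_i\|A_i\|}\omega=o_p(1).$$

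These bounds hold with deterministic $o(1)$ terms on sets of magnitudes whose probabilities tend to one. Lemma A.2 applies to every sequence chosen from those sets.

Finally, $T_\lambda$ is odd in $s$. The events $\{T_\lambda>c_n\}$ and $\{T_\lambda<-c_n\}$ therefore have equal conditional probability. They are contained in $\{f\ge z\}$ and $\{f\le-z\}$, respectively, which proves (3). ∎

We turn to the lower bounds. Write $\Pi_K$ for Euclidean projection onto a closed convex set $K$. The map $\Pi_K$ is 1-Lipschitz, and Hausdorff convergence of compact convex sets implies locally uniform convergence of their projections. The lasso residual is $\Pi_C(y)$, where

$$C=\{r:\|Z^Tr\|_\infty\le n\lambda\}$$

(Tibshirani and Taylor, 2012). To compute $T_\lambda$, we may intersect $C$ with the span of the design.

**Lemma A.4.** *Let $v_1,v_2\in\{\pm1\}^n$ be centered and orthogonal. Let $U\in\mathbb R^{n\times M}$ have orthonormal columns orthogonal to $\mathbf 1,v_1,v_2$, and let $x=\sqrt n\,Ue$ for a unit vector $e$. Let $K\subset\mathbb R^M$ be a bounded polytope containing zero, given by $Q$ inequalities. Then $\epsilon\mapsto e^T\Pi_K(U^T\epsilon)$ is a locally uniform limit of lasso score statistics, with the entries of $Z$ bounded by 2, in each of the following settings.*

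*(a) If $K=-K$: under the global null, with $\lambda\to0$ and $2Q$ columns spanning the range of $[U,v_1]$.*

*(b) For any given $\lambda>0$: with $Q+2$ columns in the range of $[U,v_1,v_2]$, two non-zero entries in $\beta$, and $\alpha=a_\lambda=0$.*

*Proof.* After an arbitrarily small enlargement, we can write $K=\{p:w_j^Tp\le1,\ j\le Q\}$, with absolute values in case (a). The $w_j$ span $\mathbb R^M$. Let $\eta>0$ be small.

(a) Take $\lambda=\eta/\sqrt n$ and the columns

$$\eta\sqrt n\,Uw_j\pm(1-\eta^2\|w_j\|^2)^{1/2}\,v_1 .$$

The point $Up+qv_1/\sqrt n$ belongs to $C$ exactly when

$$|w_j^Tp|+\eta^{-1}(1-\eta^2\|w_j\|^2)^{1/2}|q|\le1\quad\text{for all }j.$$

This set of pairs $(p,q)$ lies between $K\times\{0\}$ and $K\times[-2\eta,2\eta]$. Let $\eta\to0$.

(b) Take the columns $v_1$, $v_2$ and $Z_j=\eta n\lambda\,Uw_j+c_{j1}v_1+c_{j2}v_2$, where

$$c_{j1}+c_{j2}=1-\eta,\qquad c_{j1}^2+c_{j2}^2=1-\eta^2n\lambda^2\|w_j\|^2 .$$

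For small $\eta$, these equations have a solution near $(1,0)$. The face of $C$ on which $(v_1+v_2)^Tr$ is largest consists of the points $Up+\lambda(v_1+v_2)$ with $|\eta w_j^Tp+1-\eta|\le1$ for all $j$. For small $\eta$, this says exactly that $p\in K$.

Take $Ey=\Gamma(v_1+v_2)$ with $\Gamma>\lambda$. The residual minimizes $\|r-\epsilon\|^2-2\Gamma(v_1+v_2)^Tr$ over $C$. As $\Gamma\to\infty$, it converges to the projection of $\epsilon$ onto that face, which gives the stated limit.

In the population problem, give $v_1$ and $v_2$ the coefficient $\Gamma-\lambda$ and set all other coefficients to zero. The residual $r=\lambda(v_1+v_2)$ satisfies $x^Tr=0$ and $Z_j^Tr/(n\lambda)=1-\eta<1$. Since $x,v_1,v_2$ are orthogonal, this is the unique solution, and $a_\lambda=0$.

In both cases the columns approach sign vectors as $\eta\to0$, so their entries are eventually bounded by 2. ∎

For each $n$, we go far enough along these limits to make the approximation error $o_p(1)$. This can be done for two error laws at once.

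**Grouping the observations.** Rescale so that $\sigma=1$. Repeat four centered columns of a Hadamard matrix of order 8 to obtain $v_0,v_1,v_2,v_3\in\{\pm1\}^n$. For $k$ a multiple of 8, let $u_j$ be the restriction of $v_3/\sqrt k$ to the $j$th block of $k$ consecutive observations. The $u_j$ are orthonormal, and orthogonal to $\mathbf 1,v_0,v_1,v_2$. Any design in the span of the $u_j$ and $v_0,v_1,v_2$ has $h_{\max}\le1/k+3/n$.

By (L), the variables $Y_j=u_j^T\epsilon$ are i.i.d., symmetric, and take values in

$$\Delta\mathbb Z,\qquad \Delta=2\ell/\sqrt k .$$

They have variance one and bounded fourth moments. In particular, $Y=(Y_1,\dots,Y_m)$ satisfies $\|Y\|^2=m+O_p(\sqrt m)$.

**Proof of Proposition 2.** Take $k=8\lfloor n/(8m)\rfloor$. In part (a) we use $U=[u_1,\dots,u_m]$ and $e=\mathbf 1/\sqrt m$. In part (b) we use $U=[v_0/\sqrt n,u_1,\dots,u_m]$, with $e$ the first coordinate vector. The designs of Lemma A.4(a) then have the stated rank and bound on the entries, with $h_{\max}\sim1/k$ and $H\sim m/k\sim m^2/n$.

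It suffices to construct a symmetric compact convex set $K$, inside the ball of radius $\sqrt m$, for which $e^T\Pi_K(U^T\epsilon)$ has the required behavior. To see this, let $K'\supset K$ be cut out by the supporting half-spaces of $K$ whose normals lie in a symmetric $m^{-2}$-net of the sphere. There are $\exp\{O(m\log m)\}$ of them, so $\log d=o(n)$. The Hausdorff distance between the two sets is $O(m^{-3/2})$. Hence

$$\|\Pi_Kw-\Pi_{K'}w\|^2\le\operatorname{dist}(w,K)^2-\operatorname{dist}(w,K')^2=O(\|w\|\,m^{-3/2}),$$

which is $o_p(1)$ at $w=U^T\epsilon$.

*Part (b).* Put $m_2=\lceil m(m/k)^{-1/4}\rceil$ and $m_1=m-m_2$. Then $m_1\sim m$ and $m_2\ge m^{3/4}$. Split vectors in $\mathbb R^m$ into blocks of these two sizes, as $p=(p',p'')$. Fix $z'>z$, and define

$$\mathcal S=\big\{p:\ \|p\|^2=m,\ \ p'\in(\Delta\mathbb Z)^{m_1},\ \ \mathbf 1^Tp'\ge z'\sqrt{m_1}\big\}.$$

Every $w\in\Delta\mathbb Z$ satisfies $w^2\ge\Delta w$. Therefore, for $p,q\in\mathcal S$,

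$$\|p+q\|^2\ge2\Delta z'\sqrt{m_1}=16\tau^2,\qquad\text{where }\tau=\tfrac12\sqrt{z'\ell}\,(m_1/k)^{1/4}. \tag{6}$$

Let $K$ be the convex hull of the points $\pm(\tau,p/2)$, $p\in\mathcal S$. We claim that

$$\Pi_K(0,p)=(\tau,p/2)\qquad\text{for }p\in\mathcal S. \tag{7}$$

It is enough to check that $(-\tau,p/2)$ has non-positive inner product with the displacement from $(\tau,p/2)$ to each generating point. For the point $(\tau,q/2)$, the inner product is $-\|p-q\|^2/8$. For the point $-(\tau,q/2)$, it is $2\tau^2-\|p+q\|^2/8$, which is non-positive by (6). This proves (7).

Now suppose that $\mathbf 1^TY'\ge z'\sqrt{m_1}$, an event whose probability tends to $\bar\Phi(z')$. Since $m-\|Y'\|^2=m_2+O_p(\sqrt m)$, with probability tending to one we can rescale $Y''$ to obtain a point of $\mathcal S$. This moves $Y$ by at most

$$\frac{\big|m-\|Y\|^2\big|}{\|Y''\|}=O_p\big(\sqrt{m/m_2}\big)=O_p(H^{1/8}).$$

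Setting the first coordinate of $U^T\epsilon$ to zero moves it by a further $O_p(1)$. By (7) and the Lipschitz property, $T_\lambda=\tau+O_p(H^{1/8})$ on this event. By symmetry, $T_\lambda=-\tau+O_p(H^{1/8})$ on its reflection. Thus (4) holds with $2\bar\Phi(z')$ on the right. Let $z'\downarrow z$ sufficiently slowly.

*Part (a).* Write $N=e^TY$ and $p=Y-Ne$. The idea is that the lattice allows $p$ to reveal $N$ modulo a constant.

We have $2\pi/(\Delta\sqrt m)\to\omega=\pi/(\ell\sqrt{H_\infty})$, and $\sin(\omega z)\ne0$ by assumption. For a constant $\Gamma$ chosen below, define on $e^\perp$

$$G(q)=-\frac\Gamma m\sum_{j=1}^m\sin(2\pi q_j/\Delta).$$

This function is odd, and $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ are bounded uniformly in $n$.

Put $\tilde p=\sqrt m\,p/\|p\|$ and

$$\xi_n=\frac{2\pi}\Delta\Big(\frac{\sqrt m}{\|p\|}-1\Big)=-\omega\,\frac{\|Y\|^2-m}{2\sqrt m}+o_p(1).$$

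As $k$ grows, $Y_1^4$ is uniformly integrable, and $EY_1^3=0$. So $(N,\xi_n)$ converges to a pair $(N_\infty,\xi)$ of independent normal variables, with $N_\infty$ standard. Modulo $2\pi$,

$$2\pi\tilde p_j/\Delta=\xi_nY_j-\{\omega+o_p(1)\}N,$$

where the $o_p(1)$ term does not depend on $j$. The empirical characteristic function of the $Y_j$ converges in probability to $\exp(-u^2/2)$, uniformly for bounded $u$. It follows that

$$G(\tilde p)=\Gamma\exp(-\xi_n^2/2)\sin(\omega N)+o_p(1). \tag{8}$$

Put $V(u)=\Gamma\exp(-u^2/2)\sin(\omega z)-z$, and choose $\Gamma$ so that $EV(\xi)=1$.

For a small constant $\nu>0$, define

$$K=\Big\{te+q/2:\ q\perp e,\ \ |t|\le z+1,\ \ \tfrac14\|q\|^2+\nu\{t^2-2tG(q)\}\le\tfrac m4\Big\}.$$

Implied constants below depend on neither $n$ nor $\nu$. The last constraint function is even in $(t,q)$, and has Hessian

$$\begin{pmatrix}2\nu&-2\nu\nabla G^T\\-2\nu\nabla G&\frac12\mathrm{Id}-2\nu t\nabla^2G\end{pmatrix}.$$

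For small $\nu$ this is positive definite on $|t|\le z+1$. Hence $K$ is symmetric, compact and convex.

Let $\Pi_K(Y)=te+q/2$, and let $\theta\ge0$ be the multiplier of the last constraint in the minimization of $(N-t)^2+\|p-q/2\|^2$. The optimality conditions say that

$$\frac{1+\theta}2\,q=p+2\theta\nu t\,\nabla G(q), \tag{9}$$

and that $t$ is the truncation of $\{N+\theta\nu G(q)\}/(1+\theta\nu)$ to $[-z-1,z+1]$.

We have $\|p\|=\sqrt m+O_p(1)$, while feasibility gives $\|q\|^2\le m+O(\nu)$. So (9) rules out $\theta=0$ with probability tending to one. The constraint is then active, and $\|q\|^2=m+O(\nu)$. Taking norms in (9) gives $\theta\to_p1$. Equation (9) also places $q$ within $O(\nu)$ of a positive multiple of $p$, so $\|q-\tilde p\|=O(\nu)$. By (8), the inequality $t>z+\nu^2$ therefore takes the form

$$N>z-\nu\big\{\Gamma\exp(-\xi_n^2/2)\sin(\omega N)-z\big\}+O(\nu^2)+o_p(1). \tag{10}$$

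If $N-z$ exceeds a large multiple of $\nu$, then (10) holds automatically. If $|N-z|=O(\nu)$, replacing $\sin(\omega N)$ by $\sin(\omega z)$ changes its right side by $O(\nu^2)$. Consequently, for some constant $c$, the event $N>z-\nu V(\xi_n)+c\nu^2$ implies (10), apart from a set of vanishing probability. We conclude that

$$\liminf\Pr(t>z+\nu^2)\ge E\,\bar\Phi\{z-\nu V(\xi)+c\nu^2\}=\bar\Phi(z)+\nu\Phi'(z)+O(\nu^2).$$

For small $\nu$ this exceeds $\bar\Phi(z)$. Since $T_\lambda=t+o_p(1)$ and $T_\lambda$ is symmetric, part (a) follows. ∎

**Proof of Proposition 4.** For an absolute constant $C_0$ specified below, take

$$k=8\lceil n/d_n\rceil,\qquad m=\lfloor d_n/(16C_0\log n)\rfloor,\qquad \delta=2\rho_n/\sqrt m .$$

Then $m/k\asymp d_n^2/(n\log n)$, so $\rho_n^2=o(\sqrt{m/k})$.

Let $\phi$ be the piecewise linear interpolant of $r^2/2$ on the grid $(\Delta/2)\mathbb Z$. At a grid point,

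$$\partial\phi(r)=[\,r-\Delta/4,\ r+\Delta/4\,]. \tag{11}$$

Let $K$ be the polytope of points $(r_0,t,r)\in\mathbb R\times\mathbb R\times\mathbb R^m$ satisfying

$$r_0=\delta\mathbf 1^Tr,\qquad \sum_j\phi(r_j)+\frac{\sqrt m\,t}4\le\frac m{16},\qquad |t|\le\sqrt m,\qquad \|r\|_\infty\le\frac{n\Delta}2 . \tag{12}$$

It contains zero.

*The design.* Bogomolov et al. (2015, Lemma 1) show that, for $q\ge3$, the polygon with vertices $(j,j^2)$, $1\le j\le q$, is an affine image of a polytope with at most $2\lfloor\log_2(q-1)\rfloor+2$ facets. The convex hull of the graph of $\phi$ on $[-n\Delta/2,n\Delta/2]$ is affinely equivalent to this polygon with $q=2n+1$.

Apply this representation to each term $\phi(r_j)$. It shows that $K$ is a coordinate projection of a polytope whose ambient dimension and number of defining inequalities are at most $C_0m\log n\le d_n/16$. Translate the auxiliary coordinates so that this polytope contains zero, and multiply them by a factor tending to zero. The resulting polytopes converge to $K\times\{0\}$.

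Now apply Lemma A.4(b), assigning $v_0/\sqrt n$ to the coordinate $r_0$ and a separate vector $u_j$ to every other coordinate, with $x=v_0$. There are enough blocks because $kd_n/16\le n$. For large $n$ the design has at most $d_n$ features, and $h_{\max}\le1/k+3/n\le d_n/n$. Up to $o_p(1)$, the statistic $T_\lambda$ is the first coordinate of $\Pi_K(W_0,W_1,Y)$. Here $W_0$ and $W_1$ are the error coordinates assigned to $r_0$ and $t$, and both are $O_p(1)$.

*Lattice errors.* Put $N=\mathbf 1^TY/\sqrt m$, so that $N\to_dN(0,1)$, and define

$$t^*=\frac{\sqrt m}4-\frac{\|Y\|^2}{2\sqrt m},\qquad r^*=(\rho_nN,\ t^*,\ Y/2),\qquad w^*=(0,\ t^*+\sqrt m/4,\ Y).$$

Each $Y_j/2$ is a grid point, so $r^*$ satisfies the first two constraints in (12) with equality. It satisfies the other two with probability tending to one. Furthermore,

$$w^*-r^*=\rho_nN\,(-1,\,0,\,\delta\mathbf 1)+\big(0,\ \sqrt m/4,\ Y/2-\delta\rho_nN\mathbf 1\big).$$

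The first term is normal to the equality constraint. By (11), the second is a subgradient of the second constraint at $r^*$, provided that $2\rho_n^2|N|/\sqrt m\le\Delta/4$. This has probability tending to one, because $\rho_n^2=o(\sqrt{m/k})$. On these events, $\Pi_K(w^*)=r^*$.

Since $t^*+\sqrt m/4=(m-\|Y\|^2)/(2\sqrt m)=O_p(1)$, the point $w^*$ is within $O_p(1)$ of $(W_0,W_1,Y)$. Hence $T_\lambda=\rho_nN+O_p(1)$, as required.

*Gaussian errors.* The set $K$ is invariant under $(r_0,t,r)\mapsto(-r_0,t,-r)$. The first coordinate of $\Pi_K(W_0,W_1,Y)$ is thus a 1-Lipschitz function of a standard Gaussian vector, with median zero. By the Gaussian isoperimetric inequality, its absolute value exceeds $z$ with probability at most $2\bar\Phi(z)$. The $o_p(1)$ approximation error does not affect the limit superior. ∎
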